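# NONPARAMETRIC DISCRIMINATION: WHICH IDEAL PROCEDURES CAN BE MATCHED FROM SAMPLES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

An observation $Z$ in $p$-dimensional space comes from one of two distributions $F$ and $G$, with densities $f$ and $g$ relative to some measure. One statistician knows $F$ and $G$. A second has only independent samples $X_1,\dots,X_m$ from $F$ and $Y_1,\dots,Y_n$ from $G$. Fix and Hodges [1] call the second consistent with the first if the two agree with probability tending to one as the samples grow. Our problem is to determine which procedures of the first statistician can be matched in this way.

We consider the procedures which use the observed value $z$ only through $f(z)/g(z)$, and use $F$ and $G$ only through the distribution of this ratio. We call them *ideal*. They are of three kinds:

(i) The decision is a fixed function of $f(z)/g(z)$. An example is the procedure $L(c)$, which chooses $F$ when the ratio exceeds $c$.

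(ii) The function depends on the populations, as when $c$ is adjusted to equalize the two errors.

(iii) The decision does not involve $z$. It may be the Bayes error, or the answer to the question whether that error is below five per cent.

Fix and Hodges matched $L(c)$, assuming continuous densities and no ties. Stone [2] removed the continuity assumption. The Bayes error can also be estimated consistently, though at no guaranteed rate [3]. Devroye and Lugosi [4] settled the decidability of many individual properties of a density. Tests on the curve of optimal errors with finite-sample guarantees, under structural assumptions, are given in [5].

The closest general results are those of Le Cam and Schwartz [6] and Dembo and Peres [7]. They reduce estimability or decidability to the existence of a representation, as a limit of continuous functions or as a countable union of closed sets of distributions. They leave open which functions of the likelihood ratio have such a representation.

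We find that a one-sided continuity condition decides the matter. **An ideal procedure can be matched for all $F$ and $G$ if and only if its decision changes little when a little of the information in $Z$ is thrown away.** Its behavior when information is added is irrelevant. Moreover, one pair of estimates for $F$ and $G$ serves for every procedure that can be matched at all.

For example, a function of the Bayes error can be estimated consistently for all $F$ and $G$ exactly when it is right-continuous. Samples can thus decide whether the error is less than five per cent, but not whether it is at most five per cent.

The condition, called stability, is defined in Section 2. Sufficiency is proved in Section 3 for arbitrary distributions. Necessity is proved in Section 4 using bounded measurable densities; we do not assert it for smaller classes, such as the continuous densities. Section 5 gives consequences. Section 6 treats more than two populations. There stability remains the criterion for linearly independent populations, but is not sufficient in general. For procedures of kind (iii) we find the condition that replaces it.

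## 2. The notion of stability.

Let $F$ and $G$ be any Borel distributions on $\mathbb R^p$. We give $Z$ the distribution $\mu=(F+G)/2$, independently of the samples. Convergence in probability under $\mu$ is the same as convergence under both $F$ and $G$. Put
$$\eta(z)=\frac{f(z)}{f(z)+g(z)}.$$
The law $\lambda$ of $\eta(Z)$ is the *type* of the pair $(F,G)$. The types are the laws on $[0,1]$ with mean $\frac12$. Decisions lie in a separable metric space $(D,d)$ with $d\le1$.

**Definition 1.** An *ideal procedure* $\Phi$ assigns to each type $\lambda$ a Borel function $\Phi_\lambda:[0,1]\to D$. Its decision is $\Phi_\lambda(\eta(Z))$. If each $\Phi_\lambda$ is a constant $T(\lambda)$, we call $T$ a *characteristic*.

Nothing is assumed about the dependence on $\lambda$, not even measurability. A *sample procedure* is a family $\Delta_{m,n}$ of Borel functions of $Z$, the samples, and possibly an independent random number.

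**Definition 2.** $\Delta$ is *consistent with* $\Phi$ for $(F,G)$ if
$$E\,d\big(\Delta_{m,n},\Phi_\lambda(\eta(Z))\big)\to0\qquad\text{as }\min(m,n)\to\infty.$$
It is *strongly consistent* if the conditional expectation given the samples tends to zero with probability one.

For finite $D$ this is the consistency "in the sense of decision functions" of [1], with no restriction on $m/n$.

Suppose that $Z$ is replaced by a statistic $W$, possibly randomized. The two distributions of $W$ have their own function $\eta'$, and $\eta'(W)=E(\eta(Z)\mid W)$. Accordingly, we call a pair of random variables $(\eta,\eta')$ a *coarsening* of $\lambda$ if $\eta$ has law $\lambda$ and $E(\eta\mid\eta')=\eta'$. We write $\lambda'$ for the law of $\eta'$, and say that $\lambda'$ is *coarser* than $\lambda$. Note that
$$E(\eta-\eta')^2=E\eta^2-E\eta'^2. \tag{1}$$

**Definition 3.** $\Phi$ is *stable at* $\lambda$ if for each $\varepsilon>0$ there is $\delta>0$ such that
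$$E\,d\big(\Phi_\lambda(\eta),\Phi_{\lambda'}(\eta')\big)\le\varepsilon$$
for every coarsening of $\lambda$ with $E|\eta-\eta'|<\delta$.

**Theorem 1.** *Let $\mathcal K$ be the class of all types, or any class which contains all types coarser than its members. The following are equivalent.*

(a) *$\Phi$ is stable at every $\lambda\in\mathcal K$.*

(b) *Some sample procedure is consistent with $\Phi$, along $m=n$, for all pairs with type in $\mathcal K$ which have densities on the unit cube satisfying $f+g=2$.*

(c) *The procedure $\Delta^*$ of Section 3 is strongly consistent with $\Phi$ for all pairs with type in $\mathcal K$.*

Clearly (c) implies (b). The other two implications are Theorems 3 and 5.

## 3. Consistency for stable procedures.

A stable procedure may be badly discontinuous, so it is not enough that the estimated populations be near the true ones. We shall arrange that they are *exactly* the two distributions of a slightly degraded observation. The general idea of erring on one side only is familiar from Donoho [8].

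Fix Borel partitions $\mathcal A_1,\mathcal A_2,\dots$ of $\mathbb R^p$, where $\mathcal A_k$ has $k$ cells, each partition refines the one before, and together they generate the Borel sets. Put $N=\min(m,n)$ and $k=\lfloor N^{1/7}\rfloor$. For $A\in\mathcal A_k$, let $\hat F(A)$ and $\hat G(A)$ be the proportions of the two samples in $A$. Define
$$\tilde F(A)=\Big(1-\frac1k\Big)\hat F(A)+\frac1{k^2},\qquad \tilde G(A)=\Big(1-\frac1k\Big)\hat G(A)+\frac1{k^2}. \tag{2}$$
There is one exception: if $|\hat F(A)-\hat G(A)|\le2N^{-1/3}$ for every cell, put $\tilde F(A)=\tilde G(A)=1/k$ instead.

Regard $\tilde F,\tilde G$ as two populations on the $k$ cells. Let $\tilde\eta=\tilde F/(\tilde F+\tilde G)$, and let $\tilde\lambda$ be their type. With $A(z)$ the cell containing $z$, define
$$\Delta^*_{m,n}=\Phi_{\tilde\lambda}\big(\tilde\eta(A(Z))\big).$$
This depends only on the cell counts and on $A(Z)$, so it is Borel whatever $\Phi$ may be.

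By Hoeffding's inequality, the probability that $|\hat F(A)-F(A)|>m^{-1/3}$ for some cell of $\mathcal A_1,\dots,\mathcal A_m$ is at most $2m^2\exp(-2m^{1/3})$. This is summable, and the same holds for $G$. Hence with probability one, for all large $N$,
$$|\hat F(A)-F(A)|\le N^{-1/3},\qquad|\hat G(A)-G(A)|\le N^{-1/3}\qquad(A\in\mathcal A_k). \tag{3}$$

**Lemma 2.** *Let $F\ne G$. With probability one, for all large $N$ there is a Markov kernel $K$ from $\mathbb R^p$ to $\mathcal A_k$ which carries $F$ to $\tilde F$ and $G$ to $\tilde G$, and satisfies $K(z,A(z))\ge1-1/k$ for every $z$.*

**Proof.** Some cell $B$ of some $\mathcal A_j$ has $|F(B)-G(B)|=a>0$. For $k\ge j$, some cell of $\mathcal A_k$ then has $|F(A)-G(A)|\ge a/k$. This eventually exceeds $4N^{-1/3}$, so by (3) the exception does not occur and (2) applies.

Choose linear combinations $u,v$ of the functions $1$ and $1_B$ such that
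$$\int u\,dF=\int v\,dG=1,\qquad\int u\,dG=\int v\,dF=0.$$
They are bounded and do not depend on $N$. Put
$$K(z,A)=\Big(1-\frac1k\Big)1_A(z)+\frac1{k^2}+\Big(1-\frac1k\Big)\Big[u(z)(\hat F-F)(A)+v(z)(\hat G-G)(A)\Big].$$
The sum over $A$ is $1$. Since $k^2N^{-1/3}\to0$, (3) shows that the bracket is eventually at most $1/k^2$ in absolute value. Therefore $K(z,A)\ge(1-1/k)1_A(z)$. Integration with respect to $F$ and $G$ gives (2). ∎

The kernel depends on the unknown $F$ and $G$, but the statistician never has to find it.

**Theorem 3.** *If $\Phi$ is stable at $\lambda$, then $\Delta^*$ is strongly consistent with $\Phi$ for every pair of type $\lambda$.*

**Proof.** If $F=G$, then by (3) the exception eventually always occurs. In that case $\tilde\lambda=\lambda$ and $\tilde\eta=\eta=\frac12$, and the two decisions coincide.

Let $F\ne G$. Hold fixed samples for which Lemma 2 applies, and draw $W$ from $K(Z,\cdot)$. Then $\tilde\eta(W)=E(\eta(Z)\mid W)$, and $\tilde\eta(W)$ has law $\tilde\lambda$. Also $W=A(Z)$ with probability at least $1-1/k$.

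Let $\eta_k(A)$ be the $\mu$-average of $\eta$ over $A$, taken as $\frac12$ on null cells. A conditional expectation is a best predictor in mean square, so
$$E\big(\eta(Z)-\tilde\eta(W)\big)^2\le E\big(\eta(Z)-\eta_k(W)\big)^2\le E\big(\eta(Z)-\eta_k(A(Z))\big)^2+\frac1k.$$
The right side tends to zero by the martingale convergence theorem. Stability now gives
$$E\,d\big(\Delta^*_{m,n},\Phi_\lambda(\eta(Z))\big)\le\frac1k+E\,d\big(\Phi_{\tilde\lambda}(\tilde\eta(W)),\Phi_\lambda(\eta(Z))\big)\to0.\qquad∎$$

## 4. Necessity of stability.

Let $Q$ be the unit cube. Let $H$ be the set of measurable $h:Q\to[0,1]$ with $\int h=\frac12$, functions equal almost everywhere being identified. To $h$ we attach the densities $f=2h$ and $g=2(1-h)$. Then $\mu$ is Lebesgue measure, $\eta=h$, and the type is the law of $h$.

We use on $H$ both the $L^1$ norm $\|\cdot\|$ and the weak topology of $L^2$, which is compact and metrizable there. Let $H_\lambda$ consist of the $h$ with law $\lambda$. We shall often use the fact that a subset of $Q$ of positive measure, with its normalized measure, carries a random vector with any prescribed law.

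Fix a sample procedure $\Delta$. For Borel $t,t':Q\to D$ write $\bar d(t,t')=\int d(t(z),t'(z))\,dz$. Let $R_n(h,t)$ be the expectation of $d(\Delta_{n,n},t(Z))$ when the populations are given by $h$. The triangle inequality gives
$$|R_n(h,t)-R_n(h,t')|\le\bar d(t,t')\le R_n(h,t)+R_n(h,t'). \tag{4}$$
Two further observations are needed.

(A) *$R_n(h,t)$ is weakly continuous in $h$.* It is the integral over $Q^{2n}$ of a fixed bounded function against $\prod 2h(x_i)\prod2(1-h(y_j))$. Continuity is immediate for the indicator of a product set. It follows in general by approximation in $L^1$.

(B) *$H_\lambda$ is nonempty and complete in norm, its weak and norm topologies agree, and $h\mapsto\Phi_\lambda\circ h$ is $\bar d$-continuous on it.* Norm limits preserve the law, which gives completeness. The topologies agree because all members have the same $L^2$ norm. Finally, by Lusin's theorem $\Phi_\lambda$ is uniformly continuous on a compact set of $\lambda$-measure at least $1-\varepsilon$. Any two members of $H_\lambda$ both take values in this set outside a set of measure $2\varepsilon$, and the continuity follows.

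The next lemma is a form of a classical fact about rearrangements of a function; compare Ryff [9].

**Lemma 4.** *Let $\theta,\zeta$ be random variables in $[0,1]$ with means $\frac12$, and put $w(s)=E(\theta\mid\zeta=s)$. Let $h\in H$ have the law of $\zeta$. Then there are $h_j\in H$, each with the law of $\theta$, such that $h_j\to w\circ h$ weakly and*
$$\limsup_j\|h_j-h\|\le E|\theta-\zeta|.$$

**Proof.** Let $\kappa(s,\cdot)$ be the conditional law of $\theta$ given $\zeta=s$. Divide $Q$ into dyadic cubes $J$ of side $2^{-j}$, and $[0,1]$ into intervals $I$ of length $2^{-j}$. On each set $C=J\cap h^{-1}(I)$ of positive measure $|C|$, let $h_j$ have the law
$$|C|^{-1}\int_C\kappa(h(x),\cdot)\,dx.$$
Then $h_j$ has the law of $\theta$ on $Q$. Its integral over each $J$ equals that of $w\circ h$, which gives the weak convergence. Comparing $h$ on $C$ with a fixed point of $I$, we find
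$$\int_C|h_j-h|\le\int_C\int|s-h(x)|\,\kappa(h(x),ds)\,dx+2^{1-j}|C|.$$
Summing over $C$ completes the proof. ∎

**Theorem 5.** *Suppose that $\Phi$ is not stable at $\lambda$. Let $\Delta$ be consistent with $\Phi$, along $m=n$, for every $h\in H$ whose type is coarser than $\lambda$ and different from it. Then the members of $H_\lambda$ for which $\Delta$ is so consistent form a set of the first category in $H_\lambda$. In particular, $\Delta$ fails for some member of $H_\lambda$.*

**Proof.** The idea is that Baire's theorem makes the convergence uniform on a small ball of $H_\lambda$. A uniform bound passes to weak limits, and those limits include all the nearby coarsenings.

Suppose that the set is not of the first category, and fix $\varepsilon>0$. The sets
$$C_M=\{h\in H_\lambda:\ R_n(h,\Phi_\lambda\circ h)\le\varepsilon\text{ for all }n\ge M\}$$
cover it, and they are closed by (A), (B) and (4). Hence some $C_M$ contains a ball $B=\{h\in H_\lambda:\|h-h_0\|<3\delta\}$ with $h_0\in H_\lambda$. Put $t_0=\Phi_\lambda\circ h_0$. By (B) we may reduce $\delta$ so that $\bar d(\Phi_\lambda\circ h,t_0)\le\varepsilon$ on $B$. Then
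$$R_n(h,t_0)\le2\varepsilon\qquad(n\ge M) \tag{5}$$
for $h\in B$. By (A), the same holds for every $h$ in the weak closure of $B$.

Now take a coarsening $(\eta,\eta')$ of $\lambda$ with $E|\eta-\eta'|<\delta$. If $\lambda'=\lambda$, then $\eta'=\eta$ by (1), and there is nothing to prove. Assume $\lambda'\ne\lambda$.

Divide $[0,1]$ into intervals $I$ of length less than $\delta$. On each non-null set $h_0^{-1}(I)$, define a pair $(h,h')$ having the conditional law of $(\eta,\eta')$ given $\eta\in I$. On $Q$ the pair $(h,h')$ then has the law of $(\eta,\eta')$. Moreover $\|h-h_0\|<\delta$ and $\|h'-h\|<\delta$.

Apply Lemma 4 to $h'$, with $\theta=\eta$ and $\zeta=\eta'$. Here $w(s)=s$, so we obtain $h_j\in H_\lambda$ converging weakly to $h'$, with $\|h_j-h'\|<\delta$ for large $j$. These $h_j$ lie in $B$. Thus $h'$ satisfies (5).

By hypothesis $R_n(h',\Phi_{\lambda'}\circ h')\to0$, so (4) yields $\bar d(\Phi_{\lambda'}\circ h',t_0)\le2\varepsilon$. Since $h\in B$,
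$$E\,d\big(\Phi_\lambda(\eta),\Phi_{\lambda'}(\eta')\big)=\bar d(\Phi_\lambda\circ h,\Phi_{\lambda'}\circ h')\le3\varepsilon.$$
Thus $\Phi$ is stable at $\lambda$, contrary to assumption. The last assertion follows because $H_\lambda$ is complete. ∎

This finishes the proof of Theorem 1.

## 5. Some consequences.

In this section "estimable" means consistently estimable for all $F$ and $G$. A question is *decidable* if its yes-or-no answer is estimable. By Theorem 1 it can then be answered with only finitely many mistakes, with probability one.

Let $b_\lambda(c)$ be the least value of $\alpha+c\beta$, where $\alpha$ and $\beta$ are the probabilities of error under $F$ and $G$. It is attained by $L(c)$. With $t=c/(1+c)$,
$$b_\lambda(c)=2E\min\{\eta,c(1-\eta)\}=1-2(1+c)E(\eta-t)_+ .$$
The curve $b_\lambda$ determines $\lambda$. So the characteristics are exactly the quantities that can be read from the performance of the likelihood ratio procedures.

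**Corollary 6.** *A characteristic $T$ is estimable if and only if $T(\lambda_j)\to T(\lambda)$ whenever the curves $b_{\lambda_j}$ lie on or above $b_\lambda$ and converge to it pointwise.*

**Proof.** By Blackwell's theorem [10], a type $\lambda'$ is coarser than $\lambda$ if and only if $b_{\lambda'}(c)\ge b_\lambda(c)$ for all $c>0$. For coarsenings $(\eta,\eta_j)$, convergence of $E|\eta-\eta_j|$ to zero clearly implies convergence of the curves. The converse follows from (1) and the identity $E\eta^2=2\int_0^1E(\eta-t)_+\,dt$. The stated condition is therefore stability. ∎

**Corollary 7.** *Let $\varphi$ be any function with values in $D$.*

(a) *Let $e=\frac12b_\lambda(1)$ be the Bayes error. Then $\varphi(e)$ is estimable if and only if $\varphi$ is right-continuous on $[0,\frac12)$.*

(b) *Let $S$ be either $\operatorname{ess\,sup}f/g$, with range $[1,\infty]$, or the Kullback–Leibler divergence, with range $[0,\infty]$. Then $\varphi(S)$ is estimable if and only if $\varphi$ is left-continuous on that range, including at $\infty$.*

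**Proof.** Coarsening cannot decrease $e$, and it changes $e$ by at most $E|\eta-\eta'|$. By Jensen's inequality it cannot increase $S$, and $S$ is lower semicontinuous under convergence in probability of $\eta'$ to $\eta$. Hence $e$ is approached from above and $S$ from below. This proves sufficiency.

For necessity, let $\lambda_a$ give mass $\frac12$ to each of $a$ and $1-a$, where $0\le a\le\frac12$. As $a'\downarrow a$, the curves $b_{\lambda_{a'}}$ converge to $b_{\lambda_a}$ from above. For $\lambda_a$ we have $e=a$, while $S$ equals $(1-a)/a$ or $(1-2a)\log((1-a)/a)$. Each of these runs continuously and strictly monotonically through the whole range. Apply Corollary 6. ∎

Thus, for $0<a<\frac12$ and $1<K<\infty$:

| Decidable | Not decidable |
|---|---|
| Is $e<a$? | Is $e\le a$? |
| Is $e=\frac12$? | Is $e=0$? |
| Is $\operatorname{ess\,sup}f/g\le K$? | Is $\operatorname{ess\,sup}f/g<K$? |
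| Is the divergence at most $K$? | Is the divergence finite? |

With terminating expansions used where possible, every decimal digit of $e$ is estimable, while the first decimal of $1-e$ is not.

For procedures of kind (i) the asymmetry disappears.

**Corollary 8.** *For a Borel function $\varphi:[0,1]\to D$, the procedure $\varphi(\eta(Z))$ can be matched for all $F$ and $G$ if and only if $\varphi$ is continuous.*

**Proof.** A continuous $\varphi$ is uniformly continuous, hence stable. Otherwise there are $t_j\to t$ with $d(\varphi(t_j),\varphi(t))\ge a>0$, and by symmetry we may assume $t_j>t$. Take a type with atoms at $t$ and at $1$. Merge the atom at $t$ with just enough of the atom at $1$ to bring the mean of the merged part to $t_j$. Then $E|\eta-\eta'|\to0$, while $E\,d(\varphi(\eta),\varphi(\eta'))\ge a\lambda\{t\}$. ∎

**Remarks.** (1) $L(c)$ is stable at every type without an atom at $c/(1+c)$. Indeed, for any $a>0$, the two decisions can differ only if $\eta$ is within $a$ of that point or $|\eta-\eta'|\ge a$. Theorem 3 therefore contains the known fact that $L(c)$ can be matched whenever ties have probability zero.

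(2) The estimates (2) do not depend on $\Phi$. Any other method which matches some ideal procedure for all pairs, even only in probability, can be replaced by substitution of these estimates.

## 6. More than two populations.

Let there be populations $F_1,\dots,F_r$, and let $N$ be the smallest sample size. Now $\mu=r^{-1}\sum F_i$, and $\eta$ is the vector with components $dF_i/d(F_1+\dots+F_r)$. It takes values in the simplex, on which $|\cdot|$ denotes the $\ell^1$ norm. Types are the laws on the simplex with mean at its center. The definitions of Section 2 are unchanged.

In Section 4 we take $h$ with values in the simplex and $f_i=rh_i$, and replace short intervals by sets of small diameter. Then (A), (B), Lemma 4 and Theorem 5 hold with the same proofs.

A relation $\sum c_iF_i=0$ holds exactly when the vector $c$ lies in the kernel of the matrix $E\eta\eta^{\mathsf T}$. Coarsening preserves every relation. Since rank is lower semicontinuous, a coarsening with $E|\eta-\eta'|$ sufficiently small creates no new one.

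**Theorem 9.** *An ideal procedure can be matched for all linearly independent $F_1,\dots,F_r$ if and only if it is stable at all their types. For $r=3$ there is a characteristic, stable at every type, which cannot be estimated consistently for all triples.*

**Proof.** Use (2) for each population, omitting the exception. Linear independence provides bounded functions $u_i$ with $\int u_i\,dF_j=\delta_{ij}$. In Lemma 2 replace the bracket by $\sum_iu_i(z)(\hat F_i-F_i)(A)$. The proof of Theorem 3 then applies, using the Euclidean norm for mean squares and $2/k$ in place of $1/k$ in the mean square bound.

For necessity, the proof of Theorem 5 uses only coarsenings with $E|\eta-\eta'|$ as small as we please. These are again linearly independent.

For the example, which is modelled on Cover's problem [11], let $T=1$ if $F_1\ne F_2$ and $F_3=aF_1+(1-a)F_2$ with $a$ a rational number in $(0,1)$. Let $T=0$ otherwise. Since $T$ depends only on the linear relations, it is stable. Fix $F_1\ne F_2$ and vary $a$. The probability that an estimate equals $1$ is continuous in $a$. Consistency would make the indicator of the rationals a pointwise limit of continuous functions, which it is not. ∎

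To cover all cases we must allow approximate coarsenings. Define
$$\rho(\lambda',\lambda)=\inf E\,\big|E(\theta\mid\zeta)-\zeta\big|,$$
the infimum being over joint laws with $\theta\sim\lambda'$ and $\zeta\sim\lambda$. This is the barycentric transport cost of [12]. Like Le Cam's deficiency, it measures how far $\lambda'$ falls short of $\lambda$.

It vanishes when $\lambda$ is coarser than $\lambda'$, and it is at most the Wasserstein distance $\inf E|\theta-\zeta|$. Joining two couplings into a Markov chain and applying Jensen's inequality shows that
$$\rho(\lambda_1,\lambda_3)\le\rho(\lambda_1,\lambda_2)+\rho(\lambda_2,\lambda_3).$$

The form of the next condition is borrowed from the description of Baire class one functions in [13]. The use of category in each $H_\lambda$ follows a standard method for open mappings; see [14].

**Theorem 10.** *For any $r\ge2$, a characteristic $T$ can be estimated consistently for all $F_1,\dots,F_r$ if and only if the following holds. For every $\varepsilon>0$ there is a positive function $\gamma$ on the types such that*
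$$\rho(\lambda',\lambda)<\gamma(\lambda)\ \text{ and }\ \rho(\lambda,\lambda')<\gamma(\lambda')\quad\text{imply}\quad d(T(\lambda),T(\lambda'))\le\varepsilon. \tag{6}$$
*The estimate can then be taken strongly consistent.*

**Proof.** *Sufficiency.* Let $\lambda$ be the true type. Let $\lambda_k$ and $\hat\lambda$ be the types of the true and the empirical probabilities on $\mathcal A_k$. Write $P_A$ for the vector $(F_i(A)/r)_i$ and $\hat P_A$ for its empirical version. Thus $\lambda_k$ puts mass $|P_A|$ at $P_A/|P_A|$, and similarly for $\hat\lambda$.

Couple the two types by matching the mass $\min(|P_A|,|\hat P_A|)$ in each cell, at a cost of at most $2|P_A-\hat P_A|$. The remaining mass is at most $\sum_A|P_A-\hat P_A|$, and it moves a distance of at most $2$. By (3), the Wasserstein distance is eventually at most $a_N=4kN^{-1/3}$, which tends to zero.

Now $\lambda_k$ is coarser than $\lambda$, and converges to it by the martingale theorem. Hence, with probability one,
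$$\rho(\lambda,\hat\lambda)\le a_N\ \text{ for large }N,\qquad\rho(\hat\lambda,\lambda)\to0.$$

Fix $\varepsilon$ and its function $\gamma$. Call $\lambda'$ a *$j$-candidate* if
$$\gamma(\lambda')\ge1/j,\qquad\rho(\lambda',\hat\lambda)\le a_N,\qquad\rho(\hat\lambda,\lambda')\le1/(2j).$$
Candidates exist, since $\hat\lambda$ is one for large $j$. For each table of counts choose a candidate $\lambda'$ with the least possible $j$, and report $T(\lambda')$.

If $\gamma(\lambda)\ge1/j_0$, then $\lambda$ is eventually a $j_0$-candidate, so that $j\le j_0$. For large $N$ it follows that
$$\rho(\lambda',\lambda)\le a_N+\rho(\hat\lambda,\lambda)<\gamma(\lambda),\qquad\rho(\lambda,\lambda')\le a_N+\frac1{2j}<\gamma(\lambda').$$
By (6), the report is eventually within $\varepsilon$ of $T(\lambda)$.

Let $T_i$ be the report for $\varepsilon=2^{-i}$. As the final estimate take $T_l$, where $l\le N$ is the largest index such that $d(T_i,T_{i'})\le2^{-i}+2^{-i'}$ for all $i,i'\le l$. For each fixed $i$ we eventually have $l\ge i$ and $d(T_l,T(\lambda))\le3\cdot2^{-i}$.

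*Necessity.* Call a set of types *open* if with each $\lambda$ it contains every $\lambda'$ for which $\rho(\lambda',\lambda)$ is small enough.

The types occurring in a weakly open set $O\subset H$ form an open set. Indeed, let $h\in O$ have type $\lambda$. Then $O$ contains the norm ball in $H$ of some radius $a$ about $h$. If $\rho(\lambda',\lambda)<a$, there is a coupling for which the function $w\circ h$ of Lemma 4 lies in this ball. By that lemma $O$ meets $H_{\lambda'}$.

Let $\Delta$ estimate $T$ consistently, with all sample sizes equal to $n$, and fix $\varepsilon>0$. Enumerate all triples $(O_i,M_i,q_i)$ in which $O_i$ belongs to a countable base for the weak topology, $M_i$ is a positive integer, and $q_i$ belongs to a countable dense subset of $D$. Define

- $U_i$: the set of types occurring in $O_i$;
- $V_i$: the set of types of those $h\in O_i$ for which $R_n(h,q_i)>\varepsilon/2$ for some $n\ge M_i$.

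Both are open, the second by (A). For $h\in H_\lambda$, consistency gives $R_n(h,q)\to d(T(\lambda),q)$. Hence
$$\lambda\in U_i\setminus V_i\quad\text{implies}\quad d(T(\lambda),q_i)\le\varepsilon/2. \tag{7}$$

Every $\lambda$ lies in some $U_i\setminus V_i$. To see this, choose $q$ in the dense set with $d(T(\lambda),q)<\varepsilon/2$. The closed sets
$$\{h\in H_\lambda:R_n(h,q)\le\varepsilon/2\text{ for all }n\ge M\}$$
cover $H_\lambda$. By (B) and Baire's theorem, one of them contains a nonempty set $O\cap H_\lambda$ with $O$ in the base.

Let $i(\lambda)$ be the first index with $\lambda\in U_i\setminus V_i$. Choose $\gamma(\lambda)$ so small that $\rho(\lambda',\lambda)<\gamma(\lambda)$ places $\lambda'$ in each of the sets $U_j,V_j$, $j\le i(\lambda)$, which contains $\lambda$.

Suppose that $\lambda,\lambda'$ satisfy the hypothesis of (6), with, say, $i=i(\lambda)\le i(\lambda')$. Then $\lambda'\in U_i$. Also $\lambda'\notin V_i$, since otherwise $\lambda\in V_i$. Applying (7) to both types gives the conclusion of (6). ∎

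## REFERENCES

1. E. FIX and J. L. HODGES, Jr., "Discriminatory analysis. Nonparametric discrimination: consistency properties," Project 21-49-004, Report No. 4, USAF School of Aviation Medicine (1951).
2. C. J. STONE, "Consistent nonparametric regression," Ann. Statist., Vol. 5 (1977).
3. A. ANTOS, L. DEVROYE and L. GYÖRFI, "Lower bounds for Bayes error estimation," IEEE Trans. Pattern Anal. Mach. Intell., Vol. 21 (1999).
4. L. DEVROYE and G. LUGOSI, "Almost sure classification of densities," J. Nonparametr. Stat., Vol. 14 (2002).
5. K. SHI, Q. WANG and C. MA, "When are trade-off functions testable from finite samples?" arXiv:2605.10774 (2026).
6. L. LE CAM and L. SCHWARTZ, "A necessary and sufficient condition for the existence of consistent estimates," Ann. Math. Statist., Vol. 31 (1960).
7. A. DEMBO and Y. PERES, "A topological criterion for hypothesis testing," Ann. Statist., Vol. 22 (1994).
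8. D. L. DONOHO, "One-sided inference about functionals of a density," Ann. Statist., Vol. 16 (1988).
9. J. V. RYFF, "Orbits of $L^1$-functions under doubly stochastic transformations," Trans. Amer. Math. Soc., Vol. 117 (1965).
10. D. BLACKWELL, "Equivalent comparisons of experiments," Ann. Math. Statist., Vol. 24 (1953).
11. T. M. COVER, "On determining the irrationality of the mean of a random variable," Ann. Statist., Vol. 1 (1973).
12. N. GOZLAN, C. ROBERTO, P.-M. SAMSON and P. TETALI, "Kantorovich duality for general transport costs and applications," J. Funct. Anal., Vol. 273 (2017).
13. P.-Y. LEE, W.-K. TANG and D. ZHAO, "An equivalent definition of functions of the first Baire class," Proc. Amer. Math. Soc., Vol. 129 (2001).
14. M. DE BRECHT, "Quasi-Polish spaces," Ann. Pure Appl. Logic, Vol. 164 (2013).
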